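\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\allowdisplaybreaks

\title{\LARGE \bf
Collision-Free Flight of Inertial Swarms up to Close Packing via Lane Formation and Mean-Field Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mean-field control plans the motion of a swarm as if its agents could pass through one another, and relies on collision avoidance to repair the plan. However, real vehicles have inertia, some cannot stop, and a plan may send agents with many different velocities through the same region. We determine which plans can be flown by a large swarm, in every dimension $d \ge 2$. Reference paths from a compact family can be made collision-free by changing every path, together with any fixed number of its time derivatives, by a vanishing amount, if and only if the limiting density never exceeds that of the densest packing. Equivalently, a plan can be flown as soon as each of its snapshots can be repaired separately. Starts and goals at rest can be matched exactly. As a consequence, optimal control of embodied agents with bounded speed, acceleration and higher derivatives converges to mean-field control with a density cap and no further cost. The proof separates streams two at a time, using thin lanes inside small rotating balls. We also show that some steering is unavoidable at every positive density.
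\end{abstract}

\section{Introduction}
Large teams of small aerial robots are of interest for inspection, coverage and transport \cite{chung}, and mean-field control (MFC) is one of the few design methods whose complexity does not grow with the team \cite{elam}. MFC optimizes a distribution of point agents, whereas physical agents must keep apart. Cui, Li, Fabian and Koeppl \cite{cui} therefore place a collision avoidance subroutine beneath a learned MFC policy. They model it as a map that pushes agents apart at each decision epoch, and prove near-optimality for $N$ agents of radius $r = o(1/N)$. The motion between the repaired configurations is not analyzed, and dynamical constraints are left for future work. The question on which the architecture rests thus remains: which mean-field plans can a swarm of vehicles actually fly?

For point agents, limit theorems for MFC are well established \cite{fs, flos}. Finite size is usually modelled by a density cap, although the link to hard discs is delicate \cite{maury}. The packing density is known to be the correct cap for static hard spheres \cite{kubin, bindini}, and a capped control problem has been derived on the line, where agents never pass each other \cite{cesaroni}. In motion planning, well-separated discs can be routed within a constant factor of the optimal time \cite{demaine}, even at area fractions above one half \cite{chinta}, if they can stop and turn instantly. Higher-order dynamics have been treated by assigning goals so that conflicts do not arise \cite{turpin}, or by smoothing a discrete plan \cite{honig}. The closest result in spirit comes from fluid mechanics. Shnirelman \cite{shnirelman} showed that for $d \ge 3$, Brenier's interpenetrating generalized flows \cite{brenier} are limits of classical flows with convergent kinetic energy. This controls velocities in mean square, and gives no bound on accelerations or on individual particles.

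Inertia changes the nature of the problem. Anonymous agents that control their velocities can swap roles when they meet, so that under convex costs a single velocity field describes the plan. Once velocity is part of the state, streams must really cross. At positive density each agent then meets on the order of $1/r$ others per unit time, and dodging one of them at close range takes an acceleration of order $1/r$. In this work, we show that all of these encounters can nevertheless be removed with \emph{vanishing} acceleration, up to the density of close packing. For example, discs that cover $90\%$ of a square and head in all directions can fly almost straight, at almost constant speed, without any collision.

It is known that two uniform streams can cross in lanes parallel to their relative velocity \cite{mao, bacik}, and nesting laminations on separated scales is a standard device of convex integration \cite{ms}. The obstacle is that accelerating streams in general have no common lanes. Our main step is to cut one stream into small balls and rotate each ball, which creates exact common lanes at a cost proportional to its radius.

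We make three contributions. (i) We prove that the density cap is necessary and sufficient for collision avoidance with vanishing effort in $C^k$, for every $k$ and uniformly over the agents (Theorem~\ref{thm:main}). (ii) We match starts and goals at rest exactly (Theorem~\ref{thm:ends}), and thereby identify the limit of the optimal value under dynamical constraints (Corollary~\ref{cor:value}). (iii) We give a lower bound on the steering that is needed at any positive density (Theorem~\ref{thm:lower}). Throughout, motion is noise-free, as in the simulations of \cite{cui}.

\section{Swarm model}
We fix a dimension $d \ge 2$, a horizon $T > 0$ and an order $k \ge 1$. We write $|\cdot|$ for the Euclidean norm and for volume, and $\lVert \gamma \rVert_{C^k} = \max_{0 \le j \le k} \sup_{t \in [0,T]} |\gamma^{(j)}(t)|$. All cubes are axis-parallel, and convergence of measures is weak convergence.

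\subsection{Finite swarm model}
Each agent occupies an open ball of radius $r$ for a norm $\lVert \cdot \rVert$ that is nondecreasing in the absolute value of each coordinate. This includes Euclidean balls and the ellipsoids used to model downwash \cite{honig}. Points $x^1, \ldots, x^N \in \R^d$ are \emph{$r$-separated} if $\lVert x^i - x^j \rVert \ge 2r$ for $i \ne j$. Paths are \emph{collision-free} if they are $r$-separated at every $t \in [0,T]$.

Let $\mathcal X \subset \R^d$ be compact, and let $\mathcal U_1, \ldots, \mathcal U_k \subset \R^d$ be compact convex neighborhoods of $0$. Let $\mathcal A$ be the set of paths with Lipschitz derivative of order $k-1$ such that $\gamma(0) \in \mathcal X$, $\gamma^{(j)}(0) = 0$ for $1 \le j < k$, and
\begin{align*}
    \gamma^{(j)}(t) \in \mathcal U_j \quad \text{for } 1 \le j \le k \text{ and almost all } t.
\end{align*}
The set $\mathcal A$ is compact in $C^{k-1}$, and we give it this topology. A \emph{plan} is a probability measure $\pi \in \mathcal P(\mathcal A)$, with objective
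\begin{align*}
    J(\pi) = R(\pi) - \int \! \int_0^T L(\gamma^{(k)}(t)) \, \mathrm dt \, \pi(\mathrm d\gamma).
\end{align*}
For instance, $R$ may be a discounted sum of rewards of the state distributions at decision epochs. Given a radius $r_N$ and starting points $a^{i,N}$, the value $V^N$ is the supremum of $J(\frac 1N \sum_i \delta_{x^i})$ over collision-free $x^i \in \mathcal A$ with $x^i(0) = a^{i,N}$.

\subsection{Mean-field swarm model}
Let $n(h)$ be the largest size of a $1$-separated subset of $[0,h)^d$. Since $n(h) \le \lceil h/h' \rceil^d n(h')$, the limit
\begin{align} \label{eq:delta}
    \Delta = \lim_{h \to \infty} n(h)/h^d \in (0, \infty)
\end{align}
exists. For Euclidean balls, $\Delta$ times the volume of the unit ball is the optimal packing density, which is $\pi/\sqrt{12}$ for $d=2$ and $\pi/\sqrt{18}$ for $d=3$ \cite{hales}. We never need its value. The \emph{load} $\varphi_N = N r_N^d / \Delta$ is the volume that the swarm fills when it is closely packed.

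For a finite measure $\eta$ on paths, let $\eta_t$ be its image under $\gamma \mapsto \gamma(t)$. We call $\eta$ \emph{packable} if $\eta_t \le \Leb$ for all $t$. The capped MFC problem has the value
\begin{align*}
    V_\varphi = \sup \{ J(\pi) : \pi \in \mathcal P(\mathcal A), \ \pi_0 = \mu_0, \ \varphi \pi \text{ packable} \}.
\end{align*}
For $\varphi = 0$, this is ordinary MFC.

\begin{assumption} \label{ass}
The reward $R$ is continuous and $L \colon \R^d \to \R$ is convex. The points $a^{i,N} \in \mathcal X$ are $r_N$-separated, $\frac 1N \sum_i \delta_{a^{i,N}} \to \mu_0$, and $\varphi_N \to \varphi \in [0, \infty)$.
\end{assumption}

The necessity of the cap is a standard counting argument.

\begin{lemma} \label{lem:static}
If $r_N \to 0$ and the points $z^{i,N}$ are $r_N$-separated, then every limit point $\nu$ of $\Delta^{-1} r_N^d \sum_i \delta_{z^{i,N}}$ satisfies $\nu \le \Leb$. Under Assumption~\ref{ass}, $\limsup_N V^N \le V_\varphi$.
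\end{lemma}
\begin{proof}
An open cube of side $h$ has $\nu$-measure at most $\lim_N \Delta^{-1} r_N^d \, n(h/r_N) = h^d$. Covering a set by such cubes gives $\nu \le \Leb$. Hence every limit point of empirical measures of admissible collision-free paths is feasible for $V_\varphi$. It remains to note that $\mathcal P(\mathcal A)$ is compact, and that $J$ is upper semicontinuous by convexity of $L$.
\end{proof}

\section{Methodology}
To prove the converse, we approximate a plan by finitely many smooth streams, separate the streams from each other, and replace each of them by rigid cubes filled with agents.

A \emph{stream} consists of a smooth family $(\Phi_t)_{t \in [0,T]}$ of diffeomorphisms of $\R^d$ and a function $0 \le \sigma \in C_c^\infty(\R^d)$. It has mass $\int \sigma$, velocity field $\dot\Phi_t \circ \Phi_t^{-1}$, and density
\begin{align*}
    \rho(t, \Phi_t(a)) = \sigma(a) / |\det D\Phi_t(a)|.
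\end{align*}
Its \emph{trajectories} are the paths $\Phi(a) \colon t \mapsto \Phi_t(a)$ with $a \in \supp \sigma$. The union of their graphs is its \emph{trace}, a compact subset of $[0,T] \times \R^d$.

We use Vitali's covering theorem in the following form. If each point of a bounded Borel set is the center of arbitrarily small closed balls from a given family, then finitely many disjoint balls of the family cover the set up to an arbitrarily small volume.

\subsection{Lane formation}
The first step separates two streams. The density bound below holds pointwise, which will allow us to repeat the step in the presence of other streams.

\begin{lemma} \label{lem:lanes}
Let $A$, $B$ be streams whose velocity fields differ at every point of $[0,T] \times \R^d$, and let $\varepsilon > 0$. There are streams $A'$, $B'$ with disjoint traces such that
\begin{align*}
    \rho_{A'} + \rho_{B'} \le \rho_A + \rho_B + \varepsilon \quad \text{everywhere,}
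\end{align*}
and for $X \in \{A, B\}$ we have $\sigma_{X'} \le \sigma_X$,
\begin{align*}
    \int (\sigma_X - \sigma_{X'}) \le \varepsilon, \quad \sup_{a \in \R^d} \lVert \Phi^{X'}(a) - \Phi^X(a) \rVert_{C^k} \le \varepsilon.
\end{align*}
\end{lemma}
\begin{proof}
\emph{Step 1: The frame of $B$.} Apply $(\Phi^B_t)^{-1}$ to both streams. Then $B$ is at rest with density $\sigma_B$, and $A$ follows a flow $\Psi_t$ whose velocity field $w$ vanishes nowhere. We will only displace points within the closed $1$-neighborhood of $\supp \sigma_B$. On this compact set, the change of frame multiplies $C^k$ errors and density errors by bounded factors. It therefore suffices to work in the new frame and to achieve errors $O(s)$ for any given $s \in (0, \frac 1{10})$, with constants that depend only on $A$ and $B$.

\emph{Step 2: A conserved coordinate.} Fix $c \in \supp \sigma_B$ and extend $w$ smoothly to times slightly outside $[0,T]$. Since $d \ge 2$, there is a smooth unit vector $\xi(t)$ orthogonal to $w(t,c)$. Along the compact segment $[0,T] \times \{c\}$, the field $(1,w)$ is transversal to the hypersurface
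\begin{align*}
    \Sigma = \{ (t,y) : (y-c) \cdot w(t,c) = 0 \}.
\end{align*}
Put $F(t,y) = \xi(t) \cdot (y-c)$ on $\Sigma$. The method of characteristics extends $F$ to a smooth solution of
\begin{align} \label{eq:transport}
    \partial_t F + w \cdot \nabla F = 0
\end{align}
near the segment. We have $F(t,c) = 0$ for all $t$, so \eqref{eq:transport} gives $w(t,c) \cdot \nabla F(t,c) = 0$. Together with the data on $\Sigma$, this yields $\nabla F(t,c) = \xi(t)$.

\emph{Step 3: Rotating balls.} Let $e = \xi(0)$, and choose smooth rotations $S(t)$ with $S(0) = I$ and $S(t) e = \xi(t)$. Let $\chi \colon \R^d \to [0,1]$ be smooth and radial, equal to $1$ on $\{|z| \le 1-s\}$ and supported in $\{|z| < 1\}$. For small $\ell > 0$, define
\begin{align*}
    H_t(z) &= S(\chi(z) t) \, z, \\
    G_t(z) &= z + \chi(z) \left[ \ell^{-1} F(t, c + \ell S(t) z) - e \cdot z \right] e.
\end{align*}
The map $H_t$ rotates each sphere about $0$, so it is a volume-preserving diffeomorphism. By Step~2, the bracket tends to $0$ with all derivatives in $(t,z)$ as $\ell \to 0$. For small $\ell$, the map $\Theta_t = H_t \circ G_t^{-1}$ is thus a diffeomorphism that equals the identity outside $\supp \chi$, and $\Theta \to H$ with all derivatives. We use
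\begin{align*}
    \Lambda_t(z) = c + \ell \, \Theta_t(z), \qquad |z| \le 1,
\end{align*}
as a moving coordinate system on the ball with center $c$ and radius $\ell$. For small $\ell$, the map $G_t^{-1}$ sends $\{|z| \le 1-2s\}$ into $\{\chi = 1\}$, and hence
\begin{align} \label{eq:flat}
    F(t, \Lambda_t(z)) = \ell \, e \cdot z \qquad \text{for } |z| \le 1-2s.
\end{align}
By \eqref{eq:transport}, $e \cdot z$ is therefore constant along the flow of $A$ in this region.

Set $\alpha(t) = \rho_A(t,c) + s$ and $\beta = \sigma_B(c) + s$. The share $\theta(t) = \alpha(t) / (\alpha(t) + \beta)$ is smooth with values in $(0,1)$. Call the closed ball \emph{good} if $\ell \le 1$, \eqref{eq:flat} holds, the functions $\rho_A(t, \cdot)$ and $\sigma_B$ vary by at most $s$ on it for each $t$, and
\begin{align}
    \sup_z \lVert \ell (\Theta(z) - z) \rVert_{C^k} &\le s, \label{eq:small} \\
    (\alpha + \beta) \, \frac{\sup_z \det D\Theta_t}{\inf_z \det D\Theta_t} &\le \alpha + \beta + s \quad \text{for all } t. \label{eq:jac}
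\end{align}
For each $c$, all sufficiently small balls are good. Fix finitely many disjoint good balls that carry all but $s$ of the mass of $B$.

\emph{Step 4: Lanes.} Let $\lambda \in (0,s)$ and $\kappa \in (0, \frac 14)$. Mollifying a sawtooth gives a smooth $1$-periodic function $q$ with
\begin{align*}
    |q| \le \tfrac 12, \qquad q' \le 1, \qquad q(u) = u \ \text{ for } |u| \le \tfrac 12 - \kappa.
\end{align*}
Let $\tilde\chi \colon \R^d \to [0,1]$ be smooth, equal to $1$ on $\{|z| \le 1-3s\}$ and supported in $\{|z| < 1-2s\}$. In each ball, put
\begin{align*}
    P_t(z) &= z - \lambda \tilde\chi(z) \, (1 - \theta(t)) \, q(e \cdot z / \lambda) \, e, \\
    Q_t(z) &= z - \lambda \tilde\chi(z) \, \theta(t) \, q(e \cdot z / \lambda - \tfrac 12) \, e.
\end{align*}
Below, the constants in $O(\lambda)$ may depend on $s$ and on the chosen balls, but not on $\kappa$. From $q' \le 1$ we obtain
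\begin{align} \label{eq:det}
    \det DP_t \ge \theta - O(\lambda), \quad \det DQ_t \ge 1 - \theta - O(\lambda).
\end{align}
For small $\lambda$, both maps have positive derivative along each line parallel to $e$, so they are diffeomorphisms. We define
\begin{align*}
    \Phi^{A'}_t(a) &= \Lambda_t \circ P_t \circ \Lambda_t^{-1} (\Psi_t(a)), \\
    \Phi^{B'}_t(c + \ell z) &= \Lambda_t(Q_t(z))
\end{align*}
whenever $\Psi_t(a)$, respectively $c + \ell z$, lies in one of the balls. Elsewhere we leave the flows unchanged. These are smooth families of diffeomorphisms, because nothing changes near the boundary of a ball.

For fixed $z$, the displacement $Q_t(z) - z$ is $O(\lambda)$ in $C^k$. By \eqref{eq:small}, the $C^k$ error of $B'$ is at most $s + O(\lambda)$. For $A'$, consider $z(t) = \Lambda_t^{-1}(\Psi_t(a))$, whose time derivatives are bounded while $|z(t)| \le 1$. Whenever $z(t) \in \supp \tilde\chi$, the quantity $e \cdot z(t)$ is locally constant. Thus \emph{no time derivative falls on $q$}, and $P_t(z(t)) - z(t)$ is $O(\lambda)$ together with its first $k$ derivatives. At each time at most one ball is involved, so the $C^k$ error of $A'$ is $O(\lambda)$ uniformly in $a$.

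In a ball we have $\rho_A \le \alpha$ and $\sigma_B \le \beta$, while $\alpha / \theta = \beta / (1 - \theta) = \alpha + \beta$. By \eqref{eq:jac} and \eqref{eq:det}, each of the two new flows therefore transports its mass with density at most
\begin{align} \label{eq:dens}
    \alpha + \beta + s + O(\lambda) \le \rho_A + \sigma_B + 5s + O(\lambda)
\end{align}
in that ball. We now fix $\lambda$ so that all $O(\lambda)$ terms are below $s$.

\emph{Step 5: Removing the seams.} Let $Z_\kappa$ be the compact set of labels $\Psi_t^{-1}(\Lambda_t(z))$, over all balls, all $t$ and all $z$ with
\begin{align*}
    |z| \le 1-3s, \qquad \dist(e \cdot z / \lambda, \Z + \tfrac 12) \le \kappa.
\end{align*}
As $\kappa \downarrow 0$, these sets decrease to $Z_0$. The set $Z_0$ is covered by the images of finitely many $d$-dimensional pieces $\{(t,z) : |z| < 1-2s, \ e \cdot z = \mathrm{const}\}$ under $(t,z) \mapsto \Psi_t^{-1}(\Lambda_t(z))$. The flow of $A$ is tangent to each piece, and this map is constant along the flow. Its rank on the piece is thus below $d$ everywhere, and $|Z_0| = 0$ by Sard's theorem. For small $\kappa$ we can hence multiply $\sigma_A$ by a smooth cutoff that vanishes near $Z_\kappa$ and lose mass at most $s$. This defines $\sigma_{A'}$.

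Likewise, we obtain $\sigma_{B'}$ from $\sigma_B$ by a smooth cutoff supported on the points $c + \ell z$ with $|z| \le 1-5s$ and $\dist(e \cdot z / \lambda, \Z) \ge \kappa$. For small $\kappa$, the total loss is $O(s)$.

\emph{Step 6: Disjointness.} In the moving coordinates, each point of the trace of $B'$ satisfies $|z| \le 1-4s$ and $\dist(e \cdot z / \lambda, \Z + \frac 12) < (1 - \theta)/2$. A point of the trace of $A'$ with $|z| \le 1-4s$ is the image under $P_t$ of a point of $\{|z| \le 1-3s\}$ outside the seams. It therefore satisfies $\dist(e \cdot z / \lambda, \Z) < \theta/2$. The two conditions exclude each other, so the traces are disjoint. In particular, \eqref{eq:dens} bounds the sum $\rho_{A'} + \rho_{B'}$ in the balls. Outside the balls, $\rho_{A'} \le \rho_A$ and $\rho_{B'} = 0$.
\end{proof}

\subsection{Rigid platoons}
A stream stretches and shears, which a dense packing cannot do. We therefore replace it by \emph{platoons}, by which we mean closed cubes that translate along smooth paths. The tool is unlabeled pebble motion, cf. \cite{kms}.

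\begin{lemma} \label{lem:cubes}
Consider a stream with density at most $\bar\rho \in (0,1)$, and let $\varepsilon > 0$. There are finitely many platoons, disjoint at all times and of total volume at least $\int \sigma - \varepsilon$, such that the path of each of their points is within $\varepsilon$ in $C^k$ of a trajectory of the stream.
\end{lemma}
\begin{proof}
Fix $c$ with $\sigma(c) > 0$. Let $\mathbb B$ be the open unit ball and $E_t = D\Phi_t(c) \mathbb B$, so that $|E_t| \ge \sigma(c) |\mathbb B| / \bar\rho$. We first construct disjoint platoons inside $E_t$ whose total volume exceeds $\sigma(c) |\mathbb B|$.

Choose $0 < u < u' < 1$ with $u^d > \bar\rho$, and times $0 = t_0 < \cdots < t_m = T$ such that $u E_{t_j} \cup u E_{t_{j+1}} \subset u' E_t$ for $t \in [t_j, t_{j+1}]$. In a cubic grid of side $g$, let $\mathcal G_j$ be the set of closed cells whose interior meets $u E_{t_j}$. For small $g$, all cells of $\mathcal G_j \cup \mathcal G_{j+1}$ lie in $E_t$ for $t \in [t_j, t_{j+1}]$. They form a connected graph under adjacency through facets, since $u E_{t_j} \cup u E_{t_{j+1}}$ is open and connected. The number $M = \min_j \# \mathcal G_j$ satisfies
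\begin{align*}
    M g^d \ge u^d \min_j |E_{t_j}| > \sigma(c) |\mathbb B|.
\end{align*}
Transpositions along the edges of a connected graph generate all permutations of its vertices. Hence $M$ occupied cells can be turned into any other $M$ cells by sliding one cube at a time into an empty neighbor. During $[t_j, t_{j+1}]$ we move $M$ cubes from $\mathcal G_j$ to $\mathcal G_{j+1}$ in this way, starting and ending each slide smoothly. Shrinking the cubes slightly makes them disjoint.

Now scale this fixed motion by $\ell$ and add $\Phi_t(c)$. As $\ell \to 0$,
\begin{align*}
    \ell^{-1} \left( \Phi_t^{-1}(\Phi_t(c) + \ell z) - c \right) \to D\Phi_t(c)^{-1} z
\end{align*}
uniformly on compact sets. For all small $\ell$, the scaled platoons thus lie in $\Phi_t(c + \ell \mathbb B)$. Their volume exceeds $\int_{c + \ell \mathbb B} \sigma$, and their points are within $O(\ell) \le \varepsilon$ of $\Phi(c)$ in $C^k$. Cover $\{\sigma > 0\}$ up to mass $\varepsilon$ by finitely many disjoint balls of this kind. Platoons from different balls are disjoint because $\Phi_t$ is injective.
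\end{proof}

\subsection{Collision avoidance subroutine}
We can now prove the main result. Condition (ii) below is the kind of repair that is assumed in \cite{cui}. It involves no relation between the repairs at different times.

\begin{theorem} \label{thm:main}
Let $d \ge 2$, let $\mathcal K \subset C^k([0,T]; \R^d)$ be compact, and let $\sup_N \varphi_N < \infty$. For reference paths $\gamma^{1,N}, \ldots, \gamma^{N,N} \in \mathcal K$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every limit point of $\eta^N = \frac{\varphi_N}{N} \sum_i \delta_{\gamma^{i,N}}$ is packable.
\item[(ii)] For each $t$ there are $r_N$-separated points $z^{i,N}$ with $\max_i |z^{i,N} - \gamma^{i,N}(t)| \to 0$.
\item[(iii)] There are smooth collision-free paths $x^{i,N}$ with
\begin{align*}
    \max_{i} \lVert x^{i,N} - \gamma^{i,N} \rVert_{C^k} \to 0.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
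Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:static}. Assume (i). By compactness, it suffices to consider a subsequence with $\eta^N \to \eta$, to fix $\varepsilon > 0$, and to achieve error $\varepsilon$ for all large $N$ in the subsequence.

\emph{Streams.} Let $0 < \delta < s < 1$, and let $\psi$ be a smooth probability density supported in $\{|a| \le s\}$. Partition $\mathcal K$ into nonempty Borel sets $\mathcal K_1, \ldots, \mathcal K_m$ of diameter at most $\delta$ whose boundaries in $\mathcal K$ are $\eta$-null. Choose smooth paths $\gamma_p$ within $2\delta$ of all paths in $\mathcal K_p$, such that $\dot\gamma_p(t) \ne \dot\gamma_{p'}(t)$ for all $t$ and $p \ne p'$. The last property is obtained by adding small generic constant velocities, since smooth curves are null sets when $d \ge 2$. Define $m$ streams by
\begin{align*}
    \Phi^p_t(a) = (1+s)(\gamma_p(t) + a), \quad \sigma_p = (\eta(\mathcal K_p) + \delta/m) \, \psi.
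\end{align*}
As $\psi$ is Lipschitz, their total density at $(1+s)x$ is at most
\begin{align*}
    \frac{(\eta_t * \psi)(x) + C_s \delta}{(1+s)^d} \le \frac{1 + C_s \delta}{(1+s)^d}.
\end{align*}
Choosing first $s$ and then $\delta$ small, we obtain:
\begin{enumerate}
\item[(a)] the maximum of the total density is less than $1$;
\item[(b)] stream $p$ has mass greater than $\eta(\mathcal K_p)$;
\item[(c)] the supremum of the $C^k$ distances between trajectories of stream $p$ and paths in $\mathcal K_p$ is less than $\varepsilon$.
\end{enumerate}

\emph{Separation.} Apply Lemma~\ref{lem:lanes} to each of the $\binom m2$ pairs of streams in turn, each time with a sufficiently small error. The strict inequalities (a)--(c) persist. The velocity field of stream $p$ stays uniformly close to $(1+s) \dot\gamma_p(t)$, so the lemma remains applicable. Each new trace lies in an arbitrarily small neighborhood of the old one, so traces that are already disjoint stay disjoint. In the end, all traces are pairwise disjoint.

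\emph{Filling.} Apply Lemma~\ref{lem:cubes} to each stream with a sufficiently small error. We obtain finitely many platoons whose mutual distances are bounded below by a positive constant. Those of stream $p$ have total volume $v_p > \eta(\mathcal K_p)$, and each of their points moves within $\varepsilon$ of every path in $\mathcal K_p$. None of this depends on $N$.

Fill each platoon with a largest $r_N$-separated set of slots. For large $N$, the slots move without collision. By \eqref{eq:delta}, stream $p$ offers $\Delta r_N^{-d} (v_p + o(1))$ slots. The number of agents with reference path in $\mathcal K_p$ is $\Delta r_N^{-d} (\eta(\mathcal K_p) + o(1))$. Hence every agent can be given its own slot in the correct stream.
\end{proof}

For a given limit plan and accuracy, the solution thus consists of finitely many rigid formations whose paths do not depend on $N$. It can be executed open-loop, without communication.

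\begin{remark} \label{rem:flat}
Theorem~\ref{thm:main} applies to nonlinear vehicles whose state and input are continuous functions of $(x, \dot x, \ldots, x^{(k)})$ near the reference paths. Examples are quadrotors with fixed yaw, where $k = 4$ \cite{mellinger}, and planar fixed-wing aircraft, where $k = 2$. Any constraint on thrust, torque, minimum speed, turn rate or distance to obstacles that the references meet with a uniform margin is also met by the paths in (iii) for large $N$. Convexity is not required.
\end{remark}

\subsection{Take-off and landing}
Theorem~\ref{thm:main} also adjusts the initial states. In general it must, since a collision may be imminent at time $0$. We now show that this is unnecessary for a swarm at rest, even if it is jammed.

A \emph{move} is a linear interpolation between two labeled configurations that remains $r$-separated. Its \emph{amplitude} is the largest displacement of an agent. The \emph{price} of a sequence of moves with amplitudes $A_j$ is $W = \sum_j A_j^{1/k}$. Given a time $\tau \le 1$, allot $\tau A_j^{1/k} / W$ to move $j$, and run it with a fixed smooth profile that is constant near its ends. This gives smooth collision-free paths with
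\begin{align} \label{eq:price}
    \lVert x^i - x^i(0) \rVert_{C^k} \le C (W/\tau)^k.
\end{align}
A \emph{spreading} is a map $x \mapsto x + (f_1(x_1), \ldots, f_d(x_d))$ with nondecreasing $f_l$. It decreases no coordinate distance, so it defines a move from any $r$-separated configuration. The next lemma uses routing along rows and columns, a standard tool on grids, cf. \cite{demaine}.

\begin{lemma} \label{lem:repack}
For $s \in (0,1)$ there is $C_s$ with the following property. If $r \le h/C_s$, then any two $r$-separated configurations of the same labeled agents in a half-open cube of side $h$ are joined by moves of price at most $C_s h^{1/k}$ within the concentric cube of side $(1+s)h$.
\end{lemma}
\begin{proof}
\emph{Step 1: Unlabeled points on a grid.} Any two subsets of equal size of a box in $\Z^d$ are joined by a bounded number of rounds, in which points slide along lattice lines in the box and keep sup-norm distance at least $1$. On a line, one order-preserving round suffices. In higher dimensions, number the columns cyclically. Going through the horizontal layers in order, assign to each layer as many of the next columns as it has points. By induction on the dimension, all layers can move their points to these columns simultaneously. Then push each column down. The result depends only on the number of points, and we reverse the procedure for the second set.

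\emph{Step 2: Labeled points with room.} Consider a permutation of $\{1, \ldots, 2^m\}^d$. Halve the box, and color each point red or blue according to the half that contains its goal. Shift the blue points by $(\frac 12, \ldots, \frac 12)$. By Step~1, move the red points into their half, and then the blue points into their shifted half. Finally, undo the shift. Since $d \ge 2$, the lines of either lattice have sup-norm distance $\frac 12$ from the other lattice, so all distances stay at least $\frac 12$. Continue in both halves simultaneously, cycling through the axes. After $jd$ halvings the amplitudes are $O(2^{m-j})$, so the total price is $O(2^{m/k})$.

Now take two $r$-separated configurations in a cube of side $b \ge r$. Let $K \ge 1$ satisfy $K^{-1} |\cdot|_\infty \le \lVert \cdot \rVert \le K |\cdot|_\infty$. Dilate each configuration by $4K^2$ about the center, and then move each agent to the nearest point of $4Kr \Z^d$. Both operations are moves. After adding dummy agents, the two results differ by a permutation of a dyadic box. The configurations are therefore joined at price $O(b^{1/k})$ within a concentric cube of side $O(b)$.

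\emph{Step 3: Without room.} By scaling, let $h = 1$. Cut the cube into $M^d$ half-open boxes of side $b = 1/M$. In both configurations, open gaps of width $2Kr \le b$ between the boxes by a spreading. Any $r$-separated contents of the individual boxes are now jointly $r$-separated.

Consider two neighboring boxes. A spreading with displacements in $\{-Cb, 0, Cb\}^d$ fixes them and pushes all other boxes away. For a large constant $C$, Step~2 then lets us rearrange the agents of the two boxes into any other $r$-separated configuration in these boxes. Afterwards, we undo the spreading. Call this an \emph{exchange}. All motion stays within $O(b + rM)$ of the cube, which is less than $s/2$ for $M$ large and $r$ small.

Each box has the same capacity $n(b/r)$. Treat unused capacity as dummy agents and give them goal boxes, so that each box holds, and is the goal of, exactly $n(b/r)$ agents. Order the boxes along a path of neighbors. One sweep of exchanges along the path collects all agents destined for the last box and leaves them there. Repeating this for the remaining boxes sorts all agents with at most $M^{2d}$ exchanges. Another $M^d$ exchanges put them at their exact goals. The total price is bounded in terms of $s$.
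\end{proof}

\begin{theorem} \label{thm:ends}
Let the conditions of Theorem~\ref{thm:main} hold. Suppose that at time $0$ the references are $r_N$-separated and at rest, i.e. their derivatives of orders $1, \ldots, k$ vanish. Then the paths in (iii) can be chosen at rest at time $0$ with $x^{i,N}(0) = \gamma^{i,N}(0)$. If the same hypothesis holds at time $T$, both ends can be matched.
\end{theorem}
\begin{proof}
We treat both ends. For one end, omit all changes near $T$. We drop the index $N$ and write $a^i = \gamma^i(0)$ and $b^i = \gamma^i(T)$. Let $\tau, s, h > 0$ be small, and let $c(a)$ be the center of the cell containing $a$ in a grid of side $h$. Let $\vartheta$ be the continuous map that sends $[3\tau, T - 3\tau]$ affinely and increasingly onto $[0,T]$ and is constant on either side. Let $\zeta$ be smooth with values in $[0,1]$, equal to $1$ on $[0, 2\tau]$ and to $0$ from $3\tau$ on. Define
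\begin{align*}
    \tilde\gamma^i(t) = {} & (1+s) \gamma^i(\vartheta(t)) + s \zeta(t) (c(a^i) - a^i) \\
    & + s \zeta(T-t) (c(b^i) - b^i).
\end{align*}
As the references are at rest at both ends, these paths lie in a compact subset of $C^k$. They satisfy (ii). Indeed, for $t \le 3\tau$ and $t \ge T - 3\tau$ they are spreadings of separated configurations, and in between we can dilate the repaired snapshots.

Theorem~\ref{thm:main} gives collision-free paths within $o(1)$ of the $\tilde\gamma^i$. Reparametrize them by a smooth map that is constant on $[0, \tau]$ and on $[T - \tau, T]$, is the identity on $[2\tau, T - 2\tau]$, and sends $[0, 2\tau]$ and $[T - 2\tau, T]$ into themselves. This leaves the $\tilde\gamma^i$ unchanged, so the error is still $o(1)$. On $[0, \tau]$, agent $i$ now waits at a point $y^i = a^i + s c(a^i) + o(1)$.

We replace the waiting phase as follows. During $[0, \tau/2]$, apply the spreading $a \mapsto a + s c(a)$. The agents from the cell with center $c$ now lie in the cube of side $h$ around $(1+s)c$. For large $N$, their points $y^i$ lie in the concentric cube of side $(1 + s/4)h$. During $[\tau/2, \tau]$, Lemma~\ref{lem:repack} takes them there within a cube of side $(1 + s/4)^2 h < (1+s)h$. Different cells therefore do not interfere for large $N$. We proceed symmetrically near $T$.

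By \eqref{eq:price}, the resulting paths differ from $\gamma^i \circ \vartheta$ in $C^k$ by at most $(C s + C'_s h) / \tau^k + o(1)$. By compactness of $\mathcal K$ and the rest conditions, $\gamma^i \circ \vartheta \to \gamma^i$ in $C^k$ as $\tau \to 0$, uniformly in $i$ and $N$. Choosing $\tau$, $s$ and $h$ small in this order makes the limiting error as small as we wish.
\end{proof}

It follows that the cap is the only correction that MFC needs.

\begin{corollary} \label{cor:value}
Under Assumption~\ref{ass}, $V^N \to V_\varphi$. In particular, ordinary MFC is asymptotically exact for dynamics of any order $k$ when $r_N = o(N^{-1/d})$, and more generally whenever it has an optimal plan $\pi$ such that $\varphi \pi$ is packable.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:static}, it suffices to show $\liminf_N V^N \ge J(\pi)$ for each $\pi$ that is feasible for $V_\varphi$. We first regularize $\pi$. Let $\gamma \sim \pi$, extended by $\gamma(0)$ to negative times, and let $Y$ be independent of $\gamma$ with a smooth density supported in the unit ball. Let $\omega$ be a mollifier supported in $[0, \delta]$. Let $\zeta$ be smooth with values in $[0,1]$, equal to $0$ near $0$ and to $1$ from $\tau$ on. Put
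\begin{align*}
    \bar\gamma(t) &= (\gamma * \omega)((1 - \tau)(t - \tau)), \\
    \gamma^\sharp(t) &= (1 + s \zeta(t)) (\bar\gamma(t) + s \zeta(t) Y).
\end{align*}
We choose $\tau$, $s$ and $\delta$ small in this order. The law $\pi^\sharp$ of $\gamma^\sharp$ has compact support in $C^k$, and $\gamma^\sharp$ starts at rest at $\gamma(0)$. By convexity, $\bar\gamma^{(j)} \in (1 - \tau)^j \mathcal U_j$. Since $\gamma^\sharp - \bar\gamma$ is $O(s/\tau^k)$ in $C^k$, the constraints on the derivatives hold with a uniform margin.

The measure $\varphi \pi^\sharp$ is packable. For $t \le \tau$, we have only convolved and dilated $\varphi \mu_0 \le \Leb$. For $t \ge \tau$, mollification displaces points by $O(\delta)$, so the density is at most $(1 + C_s \delta)/(1+s)^d \le 1$. As the parameters tend to $0$ with $s/\tau^k \to 0$, we have $\gamma^\sharp \to \gamma$ in $C^{k-1}$, and the $k$-th derivatives converge in $L^1$. Thus $J(\pi^\sharp) \to J(\pi)$ by dominated convergence.

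Now fix $\pi^\sharp$, and take $N$ paths in its support whose empirical measures converge to it. Their starting points have limit law $\mu_0$, so they can be matched to the $a^{i,N}$ with mean distance $o(1)$. Translate each path to start at its $a^{i,N}$. The translated paths lie in a compact set, keep the margin, and still have limit law $\pi^\sharp$. For large $N$, Theorem~\ref{thm:ends} gives collision-free paths in $\mathcal A$ with the correct starting points, whose objective tends to $J(\pi^\sharp)$.
\end{proof}

\section{Examples}
We illustrate the results and then show a limit to them.

\subsection{Problems}

\paragraph{Sampled open-loop policies}
As in the decentralized scheme of \cite{cui}, let the agents draw their waypoints in a compact set independently from an open-loop policy. Join the waypoints by a fixed smooth interpolation rule, and let $\pi$ be the law of the resulting path. If $\varphi_N \to \varphi$, then $\eta^N \to \varphi \pi$ almost surely. The sampled paths can thus be flown with vanishing corrections exactly when $\varphi \pi$ is packable. For planar plans of bounded density, this allows radii of order $N^{-1/2}$.

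\paragraph{Crossing traffic}
Let $d = 2$ with Euclidean discs and $\varphi = 1$, so that the total area of the discs tends to $\pi/\sqrt{12} \approx 0.907$. Let $\gamma^i(t) = a^i + t v^i$, with independent $a^i$ uniform in the unit square and $v^i$ uniform on the unit circle. Each marginal is a convolution of the uniform distribution with a probability measure, so the plan is packable. Almost surely, vanishing corrections give collision-free paths whose speeds tend to $1$ and whose curvatures tend to $0$, uniformly over all agents.

\paragraph{Labeled motion planning}
Let agents of speed at most $1$ have separated starts $a^i$ and separated goals $b^i$ in a bounded set, with $\max_i |b^i - a^i| \to D > 0$. Suppose that the straight paths satisfy (i). For $T > D$, apply Theorem~\ref{thm:ends} to $a^i + \zeta(t)(b^i - a^i)$, where $\zeta$ rises smoothly from $0$ to $1$, is constant near both ends, and has $\max \dot\zeta < 1/D$. It follows that the optimal completion time tends to $D$. In this regime, the constant factors of \cite{demaine, chinta} improve to $1 + o(1)$. The hypothesis holds, for instance, if starts and goals are asymptotically independent and both have at most $2^{-d}$ times the packing density.

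\subsection{Necessity of steering}
One might hope that at low density a careful placement of the agents would be enough. This is false, and velocity corrections of order $r$ do not suffice either. The proof uses curvature through Fourier decay, in the manner of \cite{bourgain}.

\begin{theorem} \label{thm:lower}
Let $T = 1$, $\Omega = [0,1]^d$, $g(t) = (t, t^2, \ldots, t^d)$ and $\varrho \in (0, \frac 12]$. Let one group of references be constant paths $a^i \in \Omega$, and let the other group be of the form $a^i + g(t)$ with $a^i \in \Omega$. Suppose that $\Delta^{-1} r_N^d \sum \delta_{a^i} \to \varrho \mathbf 1_\Omega \Leb$ within each group. There is $c > 0$ such that collision-free $C^1$ paths with $\max_i \sup_t |x^i - \gamma^i| \to 0$ satisfy, for large $N$,
\begin{align*}
    \varepsilon_N \coloneqq \max_i \sup_t |\dot x^i(t) - \dot\gamma^i(t)| \ge c \, r_N^{1 - 1/d}.
\end{align*}
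\end{theorem}
\begin{proof}
Write $r = r_N$. Let $\psi \ge 0$ be smooth and supported in $\{\lVert z \rVert < 1\}$, with $\int \psi = 1/\Delta$. Let $f_t(x)$ be the sum of $\psi((x - x^i(t))/r)$ over the first group, and $h_t(x)$ the sum of $\psi((x - x^i(t) + g(t))/r)$ over the second. Within each sum the supports are disjoint. Hence $f_t$ and $h_t$ are bounded in $L^2$, their gradients are $O(1/r)$ in $L^2$, and their time derivatives are divergences of fields that are $O(\varepsilon_N)$ in $L^2$.

Absence of collisions gives $\int f_t(x) h_t(x - g(t)) \, \mathrm dx = 0$. With $A(t, \xi) = \hat f_t(\xi) \overline{\hat h_t(\xi)}$, Plancherel's theorem yields
\begin{align*}
    \int_{\R^d} \int_0^1 A(t, \xi) \, \mathrm e^{2 \pi \mathrm i \, \xi \cdot g(t)} \, \mathrm dt \, \mathrm d\xi = 0.
\end{align*}
Split this integral by the weights $\mathrm e^{-|\xi|^2/K^2}$ and $1 - \mathrm e^{-|\xi|^2/K^2}$. As $N \to \infty$, we have $A \to \varrho^2 |\hat{\mathbf 1}_\Omega|^2$ pointwise and boundedly. Letting $N \to \infty$ and then $K \to \infty$, the first part therefore tends to
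\begin{align*}
    c_0 = \varrho^2 \int_0^1 |\Omega \cap (\Omega + g(t))| \, \mathrm dt > 0.
\end{align*}
Van der Corput's estimate for polynomial phases \cite[Proposition~2.1]{sw} states that $|\int_0^u \mathrm e^{2 \pi \mathrm i \, \xi \cdot g(t)} \mathrm dt| \le C |\xi|^{-1/d}$ for all $u \in [0,1]$. Integration by parts then bounds the inner integral by
\begin{align*}
    C |\xi|^{-1/d} \left( |A(1, \xi)| + \int_0^1 |\partial_t A(t, \xi)| \, \mathrm dt \right).
\end{align*}
The second weight is at most $\min(1, (|\xi|/K)^{1/d})$. By interpolation, $|\xi|^{1 - 1/d} \hat f_t$ and $|\xi|^{1 - 1/d} \hat h_t$ are $O(r^{1/d - 1})$ in $L^2$. By the Cauchy--Schwarz inequality, the second part thus has modulus at most $C K^{-1/d} + C \varepsilon_N r^{1/d - 1}$. Fixing a large $K$ gives $C \varepsilon_N r^{1/d - 1} \ge c_0/2$ for large $N$.
\end{proof}

These references satisfy (i), so Theorem~\ref{thm:main} achieves $\varepsilon_N \to 0$. The steering can be made to vanish, but it cannot be omitted.

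\section{Conclusion}
We have characterized the mean-field plans that a large swarm of embodied vehicles can follow. In dimension at least two, the only obstruction is the static one of fitting the agents into the available space. Crossing streams and bounds on any fixed number of derivatives add no cost in the limit. This justifies the separation of MFC from collision avoidance proposed in \cite{cui} for noise-free vehicles with inertia, provided that the planner respects the density cap.

The construction is asymptotic. It uses new length scales for each pair of streams, so we obtain no useful rate, and the plan is computed centrally before take-off. The true rate between Theorems~\ref{thm:main} and~\ref{thm:lower} remains open. So do vehicles with exactly constant speed, which have no margin in the sense of Remark~\ref{rem:flat}, and the question of whether a local feedback rule can form such lanes by itself.

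\end{document}
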